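# Adaptive Output Feedback with Finite Gains for Minimum Phase Plants with Unknown Matched Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed-loop reference model design of Gibson, Qu, Annaswamy and Lavretsky achieves global asymptotic tracking with a finite observer gain for linear plants of relative degree one with known parameter bounds. We obtain this conclusion for any relative degree $d$, when an unknown nonlinearity and an unknown, state dependent, symmetric positive definite input gain are matched to a known stable minimum phase model. Neither known bounds nor excitation are needed. For $d\ge2$, the command must have $d-1$ bounded, available derivatives, and the uncertainty must satisfy a growth condition in the output derivatives. The controller is reset finitely often and is thereafter linear with bounded coefficients. It is finite dimensional when a finite regressor is known. With a parameter in a Hilbert space, one controller serves all sufficiently smooth uncertainties in the class. No finite dimensional, time-invariant, locally Lipschitz controller can do this with bounded states.

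## I. Introduction

A closed-loop reference model can double as an observer, which leads to simple adaptive output feedback laws [2]. Gibson, Qu, Annaswamy and Lavretsky [1] proved that such a design is globally stable and tracks asymptotically, with a finite observer gain and no saturation. Their plant is linear and minimum phase, its first Markov parameter has full rank, and its matched uncertainty has a known bound. Higher relative degrees were later treated for parametric uncertainty in [3], [4]. Here we ask whether the conclusion of [1] survives when the uncertainty is an unknown function of the whole, unmeasured, state.

Earlier nonlinear designs restrict the uncertainty or weaken the conclusion. The global output feedback designs in [5] require nonlinearities that depend only on the output. Linearly parameterized functions of unmeasured states are handled semiglobally in [6], [7] under persistent excitation, a requirement relaxed in [8]. Global output feedback is obstructed by finite escape of unmeasured states [9], and the global designs in [10], [11] concern stabilization. Switching and funnel controllers keep the error within prescribed bounds [12]–[14]. Convergence to zero without a model has been obtained with unbounded gains [15], with discontinuous terms [16], [17], for periodic commands [18], and by kernel methods when the state is measured [19].

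We prove global asymptotic state tracking for plants whose uncertainty is matched to a stable minimum phase model and whose input gain is symmetric positive definite. At relative degree one the nonlinearity may grow arbitrarily fast. At relative degree $d\geq2$, the command must have $d-1$ bounded derivatives, the nonlinearity must grow more slowly than $\sum_{l=1}^{d-1}\|y^{(l)}\|^{d/l}$ in the output derivatives, and the input gain and its inverse must be bounded in those derivatives. The plants of [1] are included, with no parameter bounds. For sufficiently smooth uncertainties no regressor is needed. To our knowledge, global asymptotic tracking with finite gains has not been established for this class before.

Several ingredients are borrowed. Evaluating the regressor on the desired trajectory is due to Sadegh and Horowitz [20]. Integration by parts removes the velocity from a robot update law in [21], and we extend that device to any relative degree. The observer scaling is from [22], Hilbert space parameters are used as in [19], and raising a gain when an error threshold is met follows [12]. The exponents $d/l$ are familiar from [9], [10].

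Section II gives the assumptions and the controller, and Section III proves the main result, Theorem 2. Section IV treats non-square plants and removes the regressor. An example and conclusions follow in Sections V and VI.

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean, induced or Hilbert norm, and $\otimes$ the Kronecker product. Let $\mathcal H$ be a real Hilbert space, possibly finite dimensional. For $\Theta=(\theta_1,\dots,\theta_m)\in\mathcal H^m$, $\phi\in\mathcal H$ and $v\in\mathbb R^m$, we write $\Theta^T\phi=(\langle\theta_i,\phi\rangle)_i$ and $\phi v^T=(v_1\phi,\dots,v_m\phi)$. The constant $c$ may change from line to line. Two standard facts are stated in the Appendix.

## II. Control Problem

Consider the plant
$$\dot x=A_mx+B\big(f(x)+\Lambda(x)u\big),\qquad y=C^Tx,\tag{1}$$
with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. The matrices $A_m,B,C$ are known, the functions $f,\Lambda$ are unknown, and only $y$ is measured. The state is to track a solution $x^o$ of $\dot x^o=A_mx^o+Br$. The controller contains an open-loop and a closed-loop reference model,
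$$\dot x_r=A_mx_r+Br,\qquad \dot x_m=A_mx_m+Br-Le_y,\qquad e_y=y-C^Tx_m.\tag{2}$$

**Assumption 1.** For some $d\ge1$, $C^TA_m^lB=0$ for $0\le l\le d-2$, and $M\triangleq C^TA_m^{d-1}B$ is nonsingular.

**Assumption 2.** $A_m$ is Hurwitz, and $W_m(s)=C^T(sI-A_m)^{-1}B$ has full column rank for $\operatorname{Re}s\ge0$.

**Assumption 3.** $f$ is locally Lipschitz, $\Lambda$ is $C^1$, and $\Lambda(x)=\Lambda(x)^T>0$.

**Assumption 4.** If $d\ge2$, the following holds for every compact $\mathcal X\subset\mathbb R^n$. On the points
$$x=x_0+\sum_{l=1}^{d-1}A_m^{d-1-l}B\alpha_l,\qquad x_0\in\mathcal X,\quad \alpha_l\in\mathbb R^m,\tag{3}$$
the matrices $\Lambda$ and $\Lambda^{-1}$ are bounded, and $\|f(x)\|=o\big(\sum_l\|\alpha_l\|^{d/l}\big)$ as $\|\alpha\|\to\infty$, uniformly in $x_0$.

**Assumption 5.** The signals $r,\dots,r^{(d-1)}$ are bounded and available. The last is piecewise continuous and the others are continuous.

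**Assumption 6.** A $C^{d-1}$ map $\Phi:\mathbb R^n\times\mathbb R^m\to\mathcal H$ is known such that, on each compact set, there is an unknown $\Psi\in\mathcal H^m$ with
$$\Lambda(x)^{-1}\big(r-f(x)\big)=\Psi^T\Phi(x,r).\tag{4}$$

The square plants of [1] have $d=1$, constant $\Lambda$, linear $f$ and $\Phi=(x,r)$. More generally, if $\Lambda$ is constant and $f$ is an unknown linear function of a known $C^{d-1}$ vector $\Phi_0(x)$, one takes $\Phi=(\Phi_0(x),r)$. Section IV removes Assumption 1, and replaces Assumption 6 by smoothness.

Assumption 4 is void for $d=1$. It also holds whenever $f$ is globally Lipschitz and $\Lambda$ is constant. Some restriction of this kind is needed: the state of $\ddot y=\dot y^3+u$ can escape while $y$ remains bounded, and no continuous dynamic output feedback stabilizes this plant globally [9].

By Fact 1 there are coordinates $\eta=Nx$ and $\xi_l=C^TA_m^lx=y^{(l)}$, $0\le l\le d-1$, in which
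$$\dot\eta=Z\eta+Gy,\qquad y^{(d)}=Fx+M\big(f(x)+\Lambda(x)u\big),\tag{5}$$
where $Z$ is Hurwitz and $F=C^TA_m^d$. Define the available signals
$$\tilde y=y-C^Tx_r,\qquad \hat\xi_l=C^TA_m^l(x_m-x_r),\qquad \phi=\Phi(x_r,r).$$
The derivatives $\phi^{(l)}$, $l\le d-1$, are known continuous functions of $x_r,r,\dots,r^{(d-1)}$. The control and update laws are
$$u=M^Tv,\qquad v=\Theta^T\phi-\sum_{l=0}^{d-1}\rho^{d-l}\kappa_l\hat\xi_l,\tag{6}$$
$$\dot\Theta=-\sum_{l=0}^{d-1}\rho^{d-l}\Big[(-1)^lp_l\,\phi^{(l)}\tilde y^T+q_l\,\phi\,\hat\xi_l^T\Big].\tag{7}$$
The observer gain $L$ is determined by
$$NL=-G,\qquad C^TA_m^lL=-\rho^{l+1}h_lI,\quad 0\le l\le d-1.\tag{8}$$
The gain $\rho\ge1$ and the vectors $\kappa,h,p,q\in\mathbb R^d$ are selected in Section III.

To form the error model, let
$$\tilde\xi_l=\tilde y^{(l)},\qquad z_l=\rho^{d-1-l}\tilde\xi_l,\qquad \hat z_l=\rho^{d-1-l}\hat\xi_l,$$
$$E=(z_0,\dots,z_{d-1},\hat z_0,\dots,\hat z_{d-1}),\qquad \zeta=\big(N(x-x_r),\,N(x_m-x_r)\big).$$
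Then, with $c$ independent of the gains,
$$\|x-x_r\|+\|x_m-x_r\|\le c(\|E\|+\|\zeta\|),\quad \|\tilde y\|\le\rho^{1-d}\|E\|,\quad \|e_y\|\le2\rho^{1-d}\|E\|.\tag{9}$$
By (8), both blocks of $\zeta$ satisfy $\dot\zeta_i=Z\zeta_i+G\tilde y$. Hence there is $P_\zeta>0$ with
$$\tfrac{d}{dt}\,\zeta^TP_\zeta\zeta\le-\|\zeta\|^2+c\|\zeta\|\|E\|.\tag{10}$$

Let $J$ be the $d\times d$ upper shift matrix, and let $a,b$ be the first and last unit vectors of $\mathbb R^d$. For an $m\times m$ matrix $S$, put
$$\mathcal A_0=\begin{bmatrix}J&0\\ha^T&J-ha^T\end{bmatrix},\qquad \mathcal A_1=\begin{bmatrix}0&-b\kappa^T\\0&0\end{bmatrix},$$
$$\mathcal A(S)=\mathcal A_0\otimes I+\mathcal A_1\otimes S,\qquad \mathcal B=\begin{bmatrix}b\\0\end{bmatrix}\otimes I.$$
With $\bar\Lambda=M\Lambda M^T$, equations (2), (5), (6) and (8) give
$$\dot E=\rho\mathcal A(\bar\Lambda(x))E+\mathcal B\big[M(f(x)-r)+\bar\Lambda(x)\Theta^T\phi\big]+w_0.\tag{11}$$
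The only nonzero blocks of $w_0$ are $F(x-x_r)$ and $F(x_m-x_r)$, so $\|w_0\|\le c(\|E\|+\|\zeta\|)$.

For $d\ge2$, no constant mixing of the measured outputs makes this error model strictly positive real, so the argument of [1] does not apply. The derivatives of $\phi$ in (7) take the place of that mixing.

## III. Stability Analysis

### A. Stability with Constant Gains

We first select the gains for a scalar chain of integrators. We then show that (7) is a full state gradient law in shifted coordinates.

**Lemma 1.** For each integer $j\ge1$ there exist $\kappa,h$ and $P=P^T>0$ such that, for every symmetric $S$ with spectrum in $[1/j,j]$ and every $E$,
$$2E^T(P\otimes I)\mathcal A(S)E\le-\|E\|^2,\qquad 2E^T(P\otimes S^{-1})\mathcal A(S)E\le-\|E\|^2/j.\tag{12}$$

*Proof.* After an orthogonal diagonalization of $S$, both inequalities follow from the first one for $m=1$ and $S=\lambda\in[1/j,j]$. Consider therefore
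$$\dot z=Jz-\lambda b\kappa^T\hat z,\qquad \dot{\hat z}=J\hat z+ha^T(z-\hat z).$$
Let $P_1>0$ solve $J^TP_1+P_1J-P_1bb^TP_1+2I=0$, and set $\kappa=jP_1b$. Since $\lambda j\ge1$, we have $2z^TP_1(J-\lambda b\kappa^T)z\le-2\|z\|^2$.

For $\ell\ge1$, set $h_l=\binom d{l+1}\ell^{l+1}$ and $\tilde z_l=\ell^{d-1-l}(z_l-\hat z_l)$. Then $\|z-\hat z\|\le\|\tilde z\|$ and $\dot{\tilde z}=\ell A_o\tilde z-\lambda b\kappa^T\hat z$, where the fixed matrix $A_o$ has characteristic polynomial $(s+1)^d$. Let $A_o^TP_o+P_oA_o=-I$ and $U=z^TP_1z+\tilde z^TP_o\tilde z$. With $c$ independent of $\ell$ and $\lambda$,
$$\dot U\le-2\|z\|^2-\ell\|\tilde z\|^2+cj^2\|\tilde z\|(\|z\|+\|\tilde z\|).$$
For large $\ell$ this is at most $-\|z\|^2-\|\tilde z\|^2\le-(\|z\|^2+\|\hat z\|^2)/3$. Take $P$ to be the matrix of $3U$ in the variables $(z,\hat z)$. ∎

The design is completed by setting
$$\begin{bmatrix}p\\q\end{bmatrix}=P\begin{bmatrix}b\\0\end{bmatrix}.$$
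For the analysis, let $\sigma=\sum_l(p_lz_l+q_l\hat z_l)$. Take $\Psi$ from (4) for a compact set containing the trajectory of $(x_r,r)$, and let $\Theta^*=\Psi M^{-1}$.

**Lemma 2.** Define
$$\Xi=\sum_{0\le i<l\le d-1}(-\rho)^{-i}p_l\,\phi^{(i)}z_{l-1-i}^T,\qquad \Omega=\Theta-\Theta^*-\Xi.$$
Under (7), $\dot\Omega=-\rho\,\phi\,\sigma^T$.

*Proof.* By the definition of $z$,
$$\Xi=\sum_l\rho^{d-l}p_l\sum_{i<l}(-1)^i\phi^{(i)}\big(\tilde y^{(l-1-i)}\big)^T.$$
The derivative of the inner sum telescopes to $\phi\,\tilde\xi_l^T-(-1)^l\phi^{(l)}\tilde y^T$. Subtracting $\dot\Xi$ from (7) leaves $-\sum_l\rho^{d-l}\phi\,(p_l\tilde\xi_l+q_l\hat\xi_l)^T=-\rho\phi\sigma^T$. ∎

By (4), $Mr=Mf(x_r)+\bar\Lambda(x_r)\Theta^{*T}\phi$. For any matrix function $S(t)$, equation (11) can therefore be written as
$$\dot E=\rho\mathcal A(S)E+\mathcal BS(\Omega+\Xi)^T\phi+w,\tag{13}$$
$$w=w_0+\mathcal B\Big[M\big(f(x)-f(x_r)\big)+\big(S-\bar\Lambda(x_r)\big)\Theta^{*T}\phi+\big(\bar\Lambda(x)-S\big)v\Big].\tag{14}$$
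We use the Lyapunov function
$$V=E^T(P\otimes S^{-1})E+\rho^{-1}\|\Omega\|^2+\rho^{-1/2}\zeta^TP_\zeta\zeta.$$

**Lemma 3.** Let (7) hold on an interval, and let $S(t)$ be Lipschitz and symmetric with spectrum in $[1/j,j]$. Suppose that $\beta$ bounds $j$, $\|P\|$, $\|\dot S\|$ and $\|\phi^{(l)}\|$ for $l\le d-1$, and that
$$\|w\|\le\beta\big(\rho^{7/8}\|E\|+\|\zeta\|\big).$$
There is $c_*$, depending only on the known model, such that $\rho\ge c_*\beta^{40}$ implies, almost everywhere,
$$\dot V\le-\frac{\rho}{2j}\|E\|^2-\frac1{2\sqrt\rho}\|\zeta\|^2.\tag{15}$$

*Proof.* We have $E^T(P\otimes S^{-1})\mathcal BS=\sigma^T$. The term $2\sigma^T\Omega^T\phi$ produced by (13) thus cancels the derivative of $\rho^{-1}\|\Omega\|^2$, by Lemma 2.

Since $\|\sigma\|\le\beta\|E\|$ and $\|\Xi\|\le d^2\beta^2\|E\|$, the term $2\sigma^T\Xi^T\phi$ is at most $c\beta^4\|E\|^2$. The same bound holds for the term containing the derivative of $S^{-1}$. Using (10), (12) and the bound on $w$,
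$$\dot V\le-\frac\rho j\|E\|^2-\rho^{-1/2}\|\zeta\|^2+c\beta^4\|E\|\big(\rho^{7/8}\|E\|+\|\zeta\|\big).$$
Young's inequality gives (15) provided that $c\beta^4\rho^{7/8}+\frac12c^2\beta^8\rho^{1/2}\le\rho/(2\beta)$. This holds for $\rho\ge c_*\beta^{40}$ with $c_*$ large enough. ∎

**Theorem 1.** Let Assumptions 1–6 hold. Suppose that $f$ has a global Lipschitz constant $\bar\theta$, that $\bar\Lambda$ is constant with spectrum in $[1/j,j]$, and that $\|\phi^{(l)}\|\le\bar\phi$ for $l\le d-1$. There is $\rho^*$, depending only on the known model and on $j,\bar\theta,\bar\phi$, such that for $\rho>\rho^*$ every solution of (1), (2), (6)–(8) is bounded. The errors $x-x_r$ and $x-x_m$ belong to $\mathcal L_2$ and tend to zero.

*Proof.* Take $S=\bar\Lambda$. By (9) and (14), $\|w\|\le c(1+\bar\theta)(\|E\|+\|\zeta\|)$, so Lemma 3 applies globally. Thus $E,\zeta,\Omega$ are bounded and $E,\zeta\in\mathcal L_2$. It follows that $x,x_m,\Theta,u,\dot E,\dot\zeta$ are bounded. Barbalat's lemma and (9) finish the proof. ∎

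**Remark 1.** For $d=1$ we have $\Xi=0$, and $\rho^*$ does not depend on $\bar\phi$. For every $d$, the map from $\tilde y$ to $u$ is a linear time-varying system with state $(x_m-x_r,\Theta)$ and bounded coefficients. This is what we mean by finite gains.

### B. Stability without Known Bounds

We now drop the additional hypotheses of Theorem 1. The controller runs in stages $j=1,2,\dots$. Stage $j$ uses the data $\kappa,h,P$ given by Lemma 1 for the index $j$, and the gain $\rho=\rho_j$ defined by
$$\rho_0=1,\qquad \mu_j=\max\{2^j,\rho_{j-1},\|\kappa\|,\|P\|,\|P^{-1}\|\},\qquad \rho_j=\mu_j^{\,j}.\tag{16}$$
Fix a tolerance $\epsilon>0$, and set
$$C^\dagger=C(C^TC)^{-1},\qquad c_m=\sup_{t\ge0}\|C^Te^{A_mt}C^\dagger\|\ge1,\qquad \delta_j=\epsilon2^{-j}/c_m.$$
Stage $j$ begins at time $t_j$, with $t_1=0$, by the successive resets
$$x_r\leftarrow x_r+C^\dagger\tilde y,\qquad x_m\leftarrow x_r,\qquad \Theta\leftarrow0.\tag{17}$$
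These make $\tilde y(t_j)=0$. The parameter $\Theta$ is held at zero until $t_j+1$ and follows (7) afterwards. The stage ends at the first time $t_{j+1}$, if there is one, at which
$$\|\tilde y\|=\delta_j\qquad\text{or}\qquad \|x_m-x_r\|+\|\Theta\|+\int_{t_j}^t\|e_y\|^2d\tau=\rho_j^d.\tag{18}$$
Let $x^o$ start from the value of $x_r$ after the first reset, so that $C^Tx^o(0)=y(0)$. Since $A_m$ is Hurwitz, this choice is immaterial for asymptotic tracking.

**Theorem 2.** Let Assumptions 1–6 hold. For every initial state, the closed loop (1), (2), (6)–(8), (16)–(18) has the following properties.

1. There are finitely many stages.
2. The solution exists for all $t\ge0$, and $x,x_r,x_m,\Theta,u$ are bounded.
3. $x(t)-x^o(t)\to0$ and $x(t)-x_m(t)\to0$.
4. $\|y(t)-C^Tx^o(t)\|\le\epsilon$ for all $t\ge0$.

The controller depends only on $A_m,B,C,\Phi$ and $\epsilon$.

The proof needs a bound on the unmeasured states that remains valid when the gains are too small. Put
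$$[x]=\sum_{l=1}^{d-1}\|C^TA_m^lx\|^{d/l},\qquad \mathcal T_R=\{x:\|C^Tx\|+\|Nx\|\le R\}.$$

**Lemma 4.** Fix $R>0$.

(a) On $\mathcal T_R$, the matrices $\Lambda$ and $\Lambda^{-1}$ are bounded, and for each $\gamma>0$ there is $c_\gamma$ with $\|x\|+\|f(x)\|\le\gamma[x]+c_\gamma$.

(b) If a solution of (1) remains in $\mathcal T_R$ on $[0,t]$, then $\|x(t)\|\le c(1+\sup_{[0,t]}\|u\|)$, where $c$ depends only on the plant, $R$ and $x(0)$.

*Proof.* For $d=1$ the set $\mathcal T_R$ is compact, so assume $d\ge2$.

(a) From $NB=0$ and $NA_m=ZN+GC^T$ we get $NA_m^iB=0$ for $i\le d-1$. The sum in (3) therefore has coordinates $\eta=0$, $\xi_0=0$ and
$$\xi_l=M\alpha_l+(\text{a linear function of }\alpha_1,\dots,\alpha_{l-1}).$$
Solving this triangular system puts each $x\in\mathcal T_R$ in the form (3), where $x_0$ has the bounded coordinates $(\eta,y,0,\dots,0)$ and $\|\alpha_l\|\le c\sum_{i=1}^l\|\xi_i\|$. Since $d/l\le d/i$ for $i\le l$, we obtain $\sum_l\|\alpha_l\|^{d/l}\le c(1+[x])$. Assumption 4 and continuity give the claims for $f$ and $\Lambda$. The claim for $\|x\|$ holds because every exponent $d/l$ exceeds one.

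(b) Extend $y$ to negative times by its Taylor polynomial of degree $d-1$ at zero, multiplied by a fixed smooth cutoff equal to one near zero. As $y$ is bounded, Fact 2 on $(-\infty,t]$ gives
$$\sup_{[0,t]}[x]\le c\Big(1+\sup_{[0,t]}\|y^{(d)}\|\Big).$$
By (5) and (a), $\|y^{(d)}\|\le c(\gamma[x]+c_\gamma+\|u\|)$. For small $\gamma$, the term in $[x]$ can be absorbed on the left. A second use of (a) bounds $\|x\|$. ∎

*Proof of Theorem 2.* Constants $c$ may now depend on the plant, the command, $\Phi$, $\epsilon$ and the initial state. They never depend on the stage or on time.

*Step 1: bounds valid in all stages.* During stage $j$,
$$x_r(t)-x^o(t)=\sum_{i=2}^je^{A_m(t-t_i)}C^\dagger\tilde y(t_i^-),\qquad \|\tilde y(t_i^-)\|\le\delta_{i-1}.\tag{19}$$
Hence $\|y-C^Tx^o\|\le\delta_j+c_m\sum_{i<j}\delta_i\le\epsilon$. Also $x_r$, $y$ and the $\phi^{(l)}$ are bounded by $c$, so one $\Theta^*$ serves all stages. By (5), $\|\eta\|\le c$. The block $N(x_m-x_r)$ starts each stage at zero and is a stable filter of $\tilde y$, so $\|\zeta\|\le c$.

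Let $x^\sharp$ be the point with coordinates $\eta=Nx$ and $\xi_l=C^TA_m^lx_r$. Within each stage,
$$\|x^\sharp\|+\|\dot x^\sharp\|\le c,\qquad \|x-x^\sharp\|\le c\|E\|,\qquad \|x^\sharp-x_r\|\le c\|\zeta\|.\tag{20}$$
Both $x$ and $x^\sharp$ remain in a single set $\mathcal T_R$.

By (6), (16) and (18), $\|u\|\le c\rho_j^{2d+1}$ during stages $1,\dots,j$. Lemma 4(b) gives, during those stages,
$$\|x\|\le c\rho_j^{2d+1}.\tag{21}$$
Within a stage the vector field is bounded and Lipschitz in the state on bounded sets. The solution therefore continues until (18) occurs, or forever if it does not.

We show next that stage $j$, if reached, never ends when $j$ is sufficiently large. Write $\rho=\rho_j$ and $\mu=\mu_j$, and let $X\lesssim Y$ mean $X\le\mu^cY$. By (16), any factor $\mu^c$ is smaller than any fixed positive power of $\rho$ for large $j$. In particular $\rho^{-1/8}<\delta_j$ for large $j$. We also take $j$ so large that the spectrum of $\bar\Lambda$ on $\mathcal T_R$ lies in $[1/j,j]$.

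*Step 2: the stage does not end by time $t_j+1$.* Applying (21) to stage $j-1$ gives $\|x(t_j)\|\lesssim1$. The reset makes $z_0=0$ and $\hat z=0$. Hence $\|E(t_j)\|\lesssim\rho^{d-2}$.

Consider the part of the stage in $[t_j,t_j+1]$, for as long as
$$\|E\|\le\rho^{d-3/2}.\tag{22}$$
For $1\le l\le d-1$ we have $d/l\ge1+1/d$, and therefore
$$\|\tilde\xi_l\|^{d/l}\le\rho^d\big(\rho^{1-d}\|E\|\big)^{d/l}\le\rho^{1-1/(2d)}\|E\|.$$
Since $\Theta=0$, Lemma 4(a) shows that the terms of (11) other than the first have norm at most $c(1+\rho^{1-1/(2d)}\|E\|)$. For $U=E^T(P\otimes I)E$ and large $j$, the first inequality in (12) gives
$$\dot U\le-\rho\|E\|^2+c\mu\|E\|\big(1+\rho^{1-1/(2d)}\|E\|\big)\le-\rho^{1/2}U+c\mu^2/\rho.$$
Consequently
$$\|E(t)\|\lesssim\rho^{d-2}e^{-\sqrt\rho\,(t-t_j)/2}+\rho^{-3/4}.\tag{23}$$
For large $j$ this is strictly stronger than (22), so (22) persists. By (9),
$$\|\tilde y\|\le\rho^{-1/2}<\delta_j,\qquad \|e_y\|\le2\rho^{-1/2},\qquad \|x_m-x_r\|\le c(1+\rho^{d-3/2}).$$
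Neither event in (18) can occur.

*Step 3: the stage does not end later.* Take $S=\bar\Lambda(x^\sharp)$, so that $\|\dot S\|\le c$ by (20). At time $t_j+1$, (23) gives $\|E\|\lesssim\rho^{-3/4}$. Since $\Theta=0$ then, we also have $\|\Omega\|\lesssim1$ and $V\lesssim\rho^{-1/2}$.

Continue for as long as
$$\|E\|\le\rho^{-1/8},\qquad \|\Theta\|\le\rho^{1/2}.\tag{24}$$
By (20), the points $x,x^\sharp,x_r$ then lie in a ball that does not depend on $j$. On this ball $f$ and $\bar\Lambda$ have fixed Lipschitz constants. Moreover,
$$\|v\|\le c\|\Theta\|+\rho\|\kappa\|\|E\|\lesssim\rho^{7/8}.$$
Equations (14) and (20) yield $\|w\|\lesssim\rho^{7/8}\|E\|+\|\zeta\|$. Lemma 3 applies with $\beta=\mu^c$ once $j$ is large. Thus $V$ is nonincreasing, and
$$\|E\|\lesssim\rho^{-1/4},\qquad \|\Theta\|\le\|\Omega\|+\|\Theta^*\|+\|\Xi\|\lesssim\rho^{1/4},\qquad \int_{t_j+1}^t\|E\|^2d\tau\lesssim\rho^{-3/2}.$$
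For large $j$ these bounds are strictly stronger than (24), which therefore persists. It follows that $\|\tilde y\|\le\rho^{-1/8}<\delta_j$, and that the second expression in (18) is at most $c+\rho^{1/2}<\rho^d$. The stage never ends. Together with Step 1, this proves claims 1, 2 and 4.

*Step 4: convergence.* Consider the last stage. Its index may be too small for Steps 2 and 3 to apply, but (18) still gives $e_y\in\mathcal L_2$. Since $\dot e_y$ is bounded, Barbalat's lemma gives $e_y\to0$. From
$$\tfrac d{dt}(x_m-x_r)=A_m(x_m-x_r)-Le_y$$
we obtain $x_m-x_r\to0$. Hence $\tilde y\to0$, and then $\zeta\to0$. As $\tilde y^{(d)}$ is bounded, Fact 2 on $[t,\infty)$ shows that $\tilde\xi_l\to0$ for all $l\le d-1$. Thus $x-x_r\to0$. Finally $x_r-x^o\to0$ by (19), which proves claim 3. ∎

**Remark 2.** Resetting $x_r$ serves two purposes. The resets are summable, so $y$ and $\eta$ stay in a fixed bounded set, and the growth of $f$ in these variables is irrelevant. Each reset also sets $z_0=0$, which gains the factor $1/\rho$ needed in Step 2. No saturation is used.

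**Remark 3.** The schedule (16) is chosen to simplify the proof and is very conservative. Theorem 2 gives no useful estimate of the final gain, and it makes no claim about measurement noise.

## IV. Extensions

### A. Non-square Plants and Non-uniform Relative Degree

Allow $y$ to have more than $m$ components, and drop Assumption 1. The proper stable rational functions form a principal ideal domain, whose units are the elements with no zeros in the closed right half plane or at infinity [23]. Under Assumption 2, the Smith form of $W_m$ over this ring is therefore
$$W_m=U_1\begin{bmatrix}D\\0\end{bmatrix}U_2,\qquad D=\operatorname{diag}\big((s+1)^{-d_i}\big),\qquad d_i\ge1,$$
where $U_1,U_2$ and their inverses are proper and stable. Define $d=\max_id_i$. If $C^TB$ has full column rank, as in the non-square case of [1], then $d=1$.

**Theorem 3.** Let Assumptions 2–6 hold with this $d$. There is a fixed proper stable filter $H(s)$ such that the controller of Theorem 2, designed for the plant followed by $H$, satisfies claims 1–3. Claim 4 holds for the filtered output.

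*Proof.* Let
$$H=U_2^{-1}\begin{bmatrix}(s+1)^{-d}D^{-1}&0\end{bmatrix}U_1^{-1},$$
so that $HW_m=(s+1)^{-d}I$. Take a realization $(A_f,B_f,C_f,D_f)$ of $H$ with $A_f$ Hurwitz. The cascade has the form (1) with
$$\bar A_m=\begin{bmatrix}A_m&0\\B_fC^T&A_f\end{bmatrix},\qquad \bar B=\begin{bmatrix}B\\0\end{bmatrix}.$$
Its linear part has transfer matrix $(s+1)^{-d}I$, so Assumptions 1 and 2 hold with $M=I$. The first block of $\bar A_m^i\bar B$ is $A_m^iB$, and $f,\Lambda,\Phi$ do not depend on the filter state. Assumptions 3–6 are therefore inherited, and Theorem 2 applies. ∎

### B. Plants without a Known Regressor

The representation (4) is needed only on compact sets. For this reason one regressor can serve all smooth plants.

**Corollary 1.** Fix an integer $\nu>n/2+d-1$. There is a map $\Phi$, depending only on $n,m,\nu$, that satisfies Assumption 6 for all $f,\Lambda$ of class $C^\nu$ with $\Lambda>0$. Hence one controller, built from $A_m,B,C,\nu,\epsilon$, achieves the conclusions of Theorem 2 for all such plants satisfying Assumptions 1–5. The same is true of Theorem 3 under Assumptions 2–5.

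*Proof.* Give the Sobolev space $H^\nu(\mathbb R^n)$ the squared norm $\int(1+\|\omega\|^2)^\nu|\hat g(\omega)|^2d\omega$. Evaluation at $x$ is represented by the element $\Phi_0(x)$ whose Fourier transform is a constant multiple of $e^{-i\omega^Tx}(1+\|\omega\|^2)^{-\nu}$. Since
$$\int(1+\|\omega\|^2)^{d-1-\nu}d\omega<\infty,$$
dominated convergence shows that $\Phi_0:\mathbb R^n\to H^\nu$ is $C^{d-1}$. Set $\mathcal H=(H^\nu)^{m+1}$ and
$$\Phi(x,r)=\big(\Phi_0(x),\,r_1\Phi_0(x),\dots,r_m\Phi_0(x)\big).$$
Given a compact set of states, multiply the entries of $-\Lambda^{-1}f$ and $\Lambda^{-1}$ by a smooth compactly supported function equal to one on that set. The products belong to $H^\nu$ and form a $\Psi$ satisfying (4). ∎

In this case $\Theta$ is a function, or equivalently an integral over past data. The next result, an internal model argument in the spirit of [24], shows that a finite dimensional state cannot suffice.

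**Theorem 4.** Let Assumptions 1 and 2 hold, with $\Lambda=I$ and $r(t)=r_0\sin t$, $r_0\ne0$. Fix $k$ and a countable family of controllers
$$\dot\chi=g_i(t,\chi,y),\qquad u=\upsilon_i(t,\chi,y),\qquad \chi\in\mathbb R^k,$$
with $g_i,\upsilon_i$ locally Lipschitz and $2\pi$-periodic in $t$. There is a smooth compactly supported $f$ for which no member of the family has a bounded closed-loop solution with $x-x^o\to0$.

This covers time-invariant controllers driven by $y$, $r$ and derivatives of $r$, including those that switch finitely often among countably many modes.

*Proof.* Let $\bar x$ be the periodic solution of the reference model, so that $x^o-\bar x\to0$. One of its coordinates, say $\bar x_1$, is nonconstant. For $\theta\in\mathbb R^{k+1}$, choose a smooth compactly supported $f_\theta$ equal to $r_0\sum_{l=0}^k\theta_lx_1^l$ near the orbit of $\bar x$. The inputs $u_\theta=r-f_\theta(\bar x)$ form an affine subspace of $C([0,2\pi];\mathbb R^m)$ of dimension $k+1$.

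Suppose that controller $i$ has a bounded tracking solution for $f_\theta$. By the Arzelà–Ascoli theorem, a subsequence of the shifts of $\chi$ by multiples of $2\pi$ converges uniformly on $[0,2\pi]$ to a solution of $\dot{\bar\chi}=g_i(t,\bar\chi,C^T\bar x)$. Pass to the limit in the integral form of (1). Since $B$ has full column rank, $\upsilon_i(t,\bar\chi,C^T\bar x)=u_\theta(t)$.

The map $\bar\chi(0)\mapsto\upsilon_i(\cdot,\bar\chi,C^T\bar x)$ is locally Lipschitz on an open subset of $\mathbb R^k$. Its image has Hausdorff dimension at most $k$, and so does the union of these images over $i$. That union cannot contain every $u_\theta$. ∎

## V. Example

Consider the plant
$$\dddot y=e^{y^2}\dot y^2+y\ddot y\log(1+\ddot y^2)+\sin\big(e^{\dot y\ddot y}\big)+e^y(2+\cos\ddot y)\,u,$$
with only $y$ measured. Take $x=(y,\dot y,\ddot y)$ and the companion realization of $1/(s+1)^3$ as the reference model. Then $d=3$, and the points (3) are $x_0+(0,\alpha_1,\alpha_2-3\alpha_1)$. On these points the input gain is bounded above and away from zero, and $f$ is $o(|\alpha_1|^3+|\alpha_2|^{3/2})$.

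Corollary 1 applies with $\nu=4$. From any initial state, and for any command satisfying Assumption 5, the state converges to that of the reference model and the gains stop changing in finite time. The controller uses none of the four terms on the right-hand side.

## VI. Conclusions

Global asymptotic tracking with finite gains, proved in [1] for linear plants of relative degree one, extends to minimum phase plants of any relative degree with unknown matched nonlinearities and an unknown symmetric positive definite input gain. Above relative degree one, the result requires a smooth command and the growth condition in Assumption 4. It needs no known bounds and no excitation. For smooth uncertainties it needs no regressor, at the cost of an infinite dimensional parameter.

## Appendix: Normal Form and an Interpolation Inequality

**Fact 1** (normal form; see [13]). Under Assumption 1 there are $N,Z,G$ such that the map $x\mapsto(Nx,C^Tx,\dots,C^TA_m^{d-1}x)$ is invertible, $NB=0$, and $NA_m=ZN+GC^T$. The eigenvalues of $Z$ are the roots of $\det(sI-A_m)\det W_m(s)$. In particular, $Z$ is Hurwitz under Assumption 2. If $n=md$, the coordinate $Nx$ is absent.

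**Fact 2** (Landau–Kolmogorov inequality; see [25]). Let $g$ be a bounded vector function on a half-line, with $g^{(d-1)}$ locally absolutely continuous and $g^{(d)}$ essentially bounded. Then, for $0<l<d$,
$$\|g^{(l)}\|_\infty\le c_d\,\|g\|_\infty^{1-l/d}\,\|g^{(d)}\|_\infty^{l/d},$$
where $c_d$ depends only on $d$.
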